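# ATTRACTING SADDLE POINTS AND A SHARP TRACE THRESHOLD FOR THE UNSAFEGUARDED SECANT METHOD IN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Newton iteration in $n\ge2$ unknowns, with the Jacobian replaced by linear interpolation at the last $n+1$ iterates and with no safeguards. We work near a stationary point where the Jacobian has full rank and the second derivative is Lipschitz. For every $n\ge3$ the method can converge to a nondegenerate saddle point from an open set of starts, and this persists under perturbation of the problem. Let $K$ be the residual curvature matrix. For almost every $K<I$ with $-2<\operatorname{tr}K\le2$, the minimizer attracts a positive fraction of nearby starts, while it repels just below trace $-2$. For $n=2$ we decide attraction for almost every $K$.

*Mathematics Subject Classification:* 65K10, 65H10, 90C56.

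*Keywords:* Nonlinear least squares, secant method, divided difference, nonzero residual, saddle point.

## 1. Introduction

Consider the nonlinear least squares problem

$$\min_x f(x),\qquad f(x)=\tfrac12F(x)^TF(x), \tag{1.1}$$

where $F:D\subseteq\mathbb R^n\to\mathbb R^m$, $m\ge n\ge2$, the set $D$ is open, and only values of $F$ are available. Argyros and Ren [1] discuss the iterations

$$x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TF(x_k)\quad(k\ge0), \tag{1.2}$$

in which $A_k$ is built from divided differences. Following [13], they choose a three-point combination and obtain a convergence ball when the residual is small.

With coordinatewise divided differences, such a step costs about $2n$ values of $F$. One value suffices if $A_k$ is defined by

$$A_k(x_{j+1}-x_j)=F(x_{j+1})-F(x_j)\quad(k-n\le j\le k-1). \tag{1.3}$$

We call (1.2)–(1.3) the secant method (SM). For $m=n$ it goes back to Gauss and Wolfe [9], [14]. For $m>n$ it is the basic iteration of the regression algorithm DUD [10].

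The classical theory assumes that the steps remain uniformly linearly independent [9], or modifies the method to make them so [4]. Modern least squares solvers also control the geometry of their interpolation points [2], [15]. Whether such control can be omitted is discussed in [3], [12].

Here we ask which stationary points (SM) finds when it is left alone. Let $x^\star$ be stationary, let $J=F'(x^\star)$ have rank $n$, and put

$$K=-(J^TJ)^{-1/2}\Big(\sum_{i=1}^mF_i(x^\star)F_i''(x^\star)\Big)(J^TJ)^{-1/2},\qquad H=I-K. \tag{1.4}$$

The Hessian of $f$ at $x^\star$ is congruent to $H$, and the derivative of the Gauss–Newton map is similar to $K$ (see [11]). Thus Gauss–Newton converges locally if $\|K\|<1$, and every nondegenerate saddle point is unstable for it. The residual condition of [1] implies $\|K\|<1/2$.

Every step of (SM) also minimizes a strictly convex model, yet it behaves differently. With attraction and repulsion as in Definition 2.1, we prove the following.

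1. For every $n\ge3$ and an open set of matrices $K$, (SM) converges to a nondegenerate saddle point from an open set of starts. Every even index $p\ge2$ occurs when $n\ge2p-1$, with arbitrarily strong negative curvature.
2. A minimizer is attracting for almost every $K<I$ with $-2<\operatorname{tr}K\le2$, and for almost every $K$ with $0<K<I$. It is repelling just below trace $-2$. The largest bound on $\|K\|$ that ensures attraction for almost every $K$ is therefore exactly $2/n$.
3. For $n=2$, where (SM) is a three-point method, three explicit inequalities decide attraction for almost every $K$.

The first result contrasts with the saddle avoidance theorems for first-order methods [7]. It is a false convergence result in the spirit of McKinnon's example [8], which concerns the Nelder–Mead method with a special starting simplex.

Near $x^\star$, (SM) has a scaling limit whose step directions have period $n+2$. For $K=I$ this limit is the iterated circumcenter sequence, whose periodic structure and extremal scale factor were determined by Kanda and Koizumi [6]. The direction patterns are the Napier cycles of classical geometry [5]. Our main tool is a normal form for one period with arbitrary $K$ (Lemma 2.6). To return from the limit to (SM), we use the parameter exclusion technique of dynamical systems.

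Norms are Euclidean, and $U(x,r)$ is an open ball. Inequalities between symmetric matrices refer to definiteness.

## 2. Local convergence analysis of (SM)

Throughout, $F''$ is Lipschitz near $x^\star$, $J$ has rank $n\ge2$, and $J^TF(x^\star)=0$.

**Definition 2.1.** Let $\Omega(\varepsilon,R)$ consist of those $Z=(z_{-n},\dots,z_0)\in U(0,1)^{n+1}$ for which (SM), started at $x_j=x^\star+\varepsilon z_j$, is well defined, remains in $U(x^\star,R\varepsilon)$, and converges to $x^\star$. We call $x^\star$

- *attracting* if $\liminf_{\varepsilon\to0}\operatorname{vol}\Omega(\varepsilon,R)>0$ for some $R$;
- *strongly attracting* if, for some $R$, a fixed nonempty open set lies in $\Omega(\varepsilon,R)$ for all small $\varepsilon$;
- *repelling* if $\operatorname{vol}\Omega(\varepsilon,R)\to0$ as $\varepsilon\to0$, for every $R$.

**Theorem 2.2.** *Let $p\ge2$ be even, $n\ge2p-1$, and $\mu_0>1$. There is a nonempty open set $\mathcal K$ of symmetric $n\times n$ matrices, each with $p$ eigenvalues above $\mu_0$ and $n-p$ eigenvalues below $1$, such that $x^\star$ is strongly attracting whenever $K\in\mathcal K$.*

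Every symmetric $K$ occurs: take $F(x)=(x,1-\frac12x^TKx)$ and $x^\star=0$.

Set

$$h=1+\tfrac12\operatorname{tr}K,\qquad a=h^2\det H,\qquad \Lambda=\operatorname{tr}H^{-1}+\frac2h\quad(\text{if }a\ne0). \tag{2.1}$$

**Theorem 2.3.** *There is a null set $\mathcal E$ of symmetric matrices, depending only on $n$, such that the following hold.*

(i) *If $a<0$, or if $a>0$ and $\Lambda\notin[1,2^{n+1}/a]$, then $x^\star$ is repelling.*

(ii) *Assume that $K\notin\mathcal E$, $K<I$, $\operatorname{tr}K>-2$, and that $\operatorname{tr}K\le2$ or $K>0$. Then $x^\star$ is attracting.*

(iii) *Assume that $n=2$, $K\notin\mathcal E$, $a>0$ and $1<\Lambda<8/a$. Then $x^\star$ is attracting.*

**Corollary 2.4.** (a) *If $K_0<I$ and $\operatorname{tr}K_0=-2$, then $x^\star$ is repelling for all $K$ near $K_0$ with $\operatorname{tr}K<-2$.*

(b) *If $\|K\|<2/n$ and $K\notin\mathcal E$, then $x^\star$ is attracting. No larger constant has this property, whatever null set is excluded.*

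(c) *Nondegenerate maximizers are repelling. So are nondegenerate saddle points of odd index with $\operatorname{tr}K\ne-2$. Hence the conditions that $p$ be even and that $n\ge3$ cannot be dropped from Theorem 2.2.*

### The scaling limit

The method commutes with affine changes of $x$, so we assume $x^\star=0$ and $J^TJ=I$. Put $N=n+2$ and $z_k=x_k/\varepsilon$, and write

$$z_{k+1}-z_k=t_ku_k,\qquad \xi_k=\tfrac12(z_k+z_{k+1}),\qquad c_k=u_k^Tu_{k+1},\qquad \kappa_k=u_k^TKu_k.$$

Here $u_k$ is a unit vector whose sign we may choose. Let $W_k=(u_{k-n+1},\dots,u_k)$ and $v_k=(z_{k+1},t_k)\in\mathbb R^{n+1}$.

For a function $\varphi$ on a set $G$ of starts $Z$, let $\|\varphi\|_G=\sup_G\|\varphi\|+\operatorname{Lip}_G\varphi$. This norm is submultiplicative. If $\psi$ is smooth, and $\varphi,\tilde\varphi$ have bounded norms and take values in a compact convex part of its domain, then $\|\psi(\varphi)-\psi(\tilde\varphi)\|_G\le C\|\varphi-\tilde\varphi\|_G$. For functions of $Z$, the symbol $O(\cdot)$ refers to this norm.

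**Lemma 2.5.** *Assume that $\|z_j\|_G\le\Theta$ for $k-n\le j\le k$, that these points are affinely independent, and that $W_{k-1}$ and $W_{k-1}^{-1}$ are $O(1)$. If $\varepsilon\Theta$ is small, then $z_{k+1}$ is defined and*

$$u_j^Tz_{k+1}=u_j^TK\xi_j+O(\varepsilon\Theta^2)\quad(k-n\le j\le k-1).$$

*Proof.* The first-order Taylor remainders of $F$ and $F'$ vanish at $0$ and have derivatives of size at most $C\|x\|$. Integrating $F'$ along the $j$th step, we get

$$A_ku_j=Ju_j+\varepsilon F''(0)(\xi_j,u_j)+O(\varepsilon^2\Theta^2).$$

Also $F(x_k)=F(0)+\varepsilon Jz_k+O(\varepsilon^2\Theta^2)$. Hence $A_k=J+O(\varepsilon\Theta)$ and $(A_k^TA_k)^{-1}=I+O(\varepsilon\Theta)$. Since $J^TF(0)=0$, (1.2) gives

$$\varepsilon z_{k+1}=-(A_k-J)^TF(0)+O(\varepsilon^2\Theta^2).$$

Multiply by $u_j^T/\varepsilon$. $\square$

Setting $\varepsilon=0$ defines the *limit iteration*

$$u_j^Tz_l=u_j^TK\xi_j\quad(j+2\le l\le j+n+1,\ l\ge1). \tag{2.2}$$

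Subtracting consecutive instances, we find

$$u_{k+1}\perp u_{k-n+1},\dots,u_{k-1}\quad(k\ge0). \tag{2.3}$$

The instance $j=k$, $l=k+2$ gives

$$c_kt_{k+1}=-u_k^THz_{k+1}-\tfrac12\kappa_kt_k,\qquad z_{k+2}=z_{k+1}+t_{k+1}u_{k+1}. \tag{2.4}$$

Suppose that all $W_k$ are invertible. Then (2.3) determines the directions without reference to the lengths, and $c_k\ne0$. For $k\ge0$, both $u_k$ and $u_{k+N}$ are orthogonal to $u_{k+2},\dots,u_{k+n}$. Therefore $u_{k+N}=\pm u_k$.

A *cycle* is an $N$-periodic sequence of unit vectors with all $c_k\ne0$ and with $u_i\perp u_j$ for $2\le|i-j|\le n$. Any $n$ consecutive vectors of a cycle are independent: multiply a relation among $u_{k+1},\dots,u_{k+n}$ by $u_k,u_{k+1},\dots$ in turn.

Along a cycle, (2.4) implies (2.2), and (2.4) is a linear recursion

$$v_{k+1}=T_kv_k,\qquad\det T_k=-\frac{\kappa_k}{2c_k}. \tag{2.5}$$

Put $T_{j,i}=T_{j-1}\cdots T_i$ and $M=T_{N,0}$. The cycle is *stable* if $M$ has spectral radius below $1$.

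The *dominant subspace* of a matrix is its spectral subspace for the eigenvalues of largest modulus. The cycle is *regular* if all $\kappa_k\ne0$ and, for each $k$, the last coordinate does not vanish identically on the dominant subspace of $T_{k+N,k}$.

### A normal form for one period

Let $e_1,\dots,e_n$ be an orthonormal basis, and let $w=\sum w_ie_i$ be a unit vector with all $w_i\ne0$. Put $b_i=e_i/w_i$ and $b_0=b_{n+1}=0$. Then

$$u_0=w,\qquad u_j\parallel b_j-b_{j-1}\quad(1\le j\le n+1) \tag{2.6}$$

defines a cycle.

Every cycle arises in this way. Indeed, orthonormalize $u_1,\dots,u_n$ to obtain the $e_i$. Then $u_{n+1}=\pm e_n$, and for $2\le j\le n$ the vector $u_j$ is a combination of $e_{j-1}$ and $e_j$ with nonzero coefficients. The conditions $c_0\ne0$ and $u_0\perp u_2,\dots,u_n$ now give (2.6).

In this basis, $K$ has a unique decomposition

$$K=L+L^T+gw^T+wg^T,\qquad L\text{ strictly lower triangular}, \tag{2.7}$$

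with $g_i=K_{ii}/(2w_i)$. Put $\kappa=w^TKw$ and $E=I+wg^T$. Taking traces in (2.7) gives $g^Tw=h-1$. Thus $Ew=hw$ and $\det E=h$.

**Lemma 2.6.** *The map $M:(x,t)\mapsto(x^+,t^+)$ is given by*

$$(I-L)d=-E^THx-\tfrac12\kappa tg,\qquad x^+=x+Ed,\qquad t^+=g^Td. \tag{2.8}$$

*Its characteristic polynomial is $\chi(\lambda)=\lambda\det Q(\lambda)$, where*

$$Q(\lambda)=(\lambda-1)(I-L)+E^THE+\tfrac12\kappa(1-\lambda^{-1})gg^T. \tag{2.9}$$

*Moreover, $\chi(1)=a$. If $a\ne0$, let $\lambda_i$ be the roots of $\chi$ and let $s_i=(1+\lambda_i)/(1-\lambda_i)$. Then*

$$\prod_{i=1}^{n+1}(1+s_i)=\frac{2^{n+1}}a,\qquad1+\sum_{i=1}^{n+1}s_i=\Lambda. \tag{2.10}$$

*The assertions about $\chi$ hold for the map (2.8) attached to any decomposition (2.7) with $\|w\|=1$, even if some $w_i$ vanish.*

*Proof.* We have $x=z_1$ and $t=t_0$. Write $z_{j+1}-z_j=\tau_j(b_j-b_{j-1})$ for $1\le j\le n+1$, and let $d=z_{n+2}-z_1$. By (2.4) and (2.6),

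$$\tau_1=-w^THx-\tfrac12\kappa t,\qquad\tau_{i+1}=\tau_i-w_id_i,\qquad z_{i+1}=x+\sum_{j<i}d_je_j+\tau_ib_i. \tag{2.11}$$

Let $\beta_j=b_j^TKb_j$, which equals $2g_j/w_j$ for $1\le j\le n$. Symmetry of $K$ gives

$$(b_j-b_{j-1})^TK\xi_j=b_j^TKz_{j+1}-b_{j-1}^TKz_j-\tfrac12\tau_j(\beta_j-\beta_{j-1}).$$

Summing by parts, we obtain

$$\sum_{j=1}^i(b_j-b_{j-1})^TK\xi_j=b_i^TKz_{i+1}-\tfrac12\beta_i\tau_i-\sum_{j<i}g_jd_j. \tag{2.12}$$

For $i\le n$, the left side is $b_i^T(x+d)$, by (2.2) with $l=n+2$. Multiplying by $w_i$ and using (2.11), we get

$$d_i=-(Hx)_i+g_i\tau_1+\sum_{j<i}(K_{ij}-g_iw_j-w_ig_j)d_j.$$

This is the first equation of (2.8).

For $i=n+1$, use also (2.2) with $j=n+1$ and $l=n+3$. The left side of (2.12) is then $b_n^T(z_{n+2}-z_{n+3})=-t^+$, and the right side is $-g^Td$. Since $x^+=x+d+t^+w$, this proves (2.8).

Equivalently,

$$M=\begin{pmatrix}I&0\\0&0\end{pmatrix}-\begin{pmatrix}E\\g^T\end{pmatrix}(I-L)^{-1}\begin{pmatrix}E^TH&\frac12\kappa g\end{pmatrix}.$$

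The identities $\det(I+AB)=\det(I+BA)$ and $\det(I-L)=1$ give $\chi=\lambda\det Q$. Hence $\chi(1)=\det(E^THE)=a$, which gives the product formula in (2.10).

Expansion of (2.7) yields

$$2I-L-L^T+\kappa gg^T=E^THE+S,\qquad S=E^TE-gw^THE-E^THwg^T. \tag{2.13}$$

The left side is $Q'(1)+Q'(1)^T$, and $Q(1)$ is symmetric. Therefore

$$\frac{2\chi'(1)}{\chi(1)}=2+n+\operatorname{tr}\big((E^THE)^{-1}S\big)=2+n+\operatorname{tr}H^{-1}-\frac{2(h-1)}h.$$

Finally, $\sum s_i=2\chi'(1)/\chi(1)-(n+1)$. $\square$

**Lemma 2.7.** *For each cycle there is a nonzero polynomial in $K$ such that the cycle is regular wherever this polynomial does not vanish.*

*Proof.* Each $\kappa_k$ is a nonzero linear function of $K$. After relabelling, it suffices to treat the remaining condition for $k=0$.

Let $\ell$ be the last coordinate. The determinant with rows $\ell,\ell M,\dots,\ell M^n$ is a polynomial in $K$. It vanishes exactly when $\ker\ell$ contains a nonzero invariant subspace, that is, when $M$ has a complex eigenvector $(x,0)$. We must find one $K$ with no such eigenvector.

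Define $K$ by (2.7), with $g=\delta e_1$ for small $\delta>0$, and with $L$ equal to $1/4$ on the subdiagonal and zero elsewhere. Then $E^TH$ is invertible. For a unit eigenvector $(x,0)$, (2.8) gives $d\ne0$, $d_1=0$ and $d=(\lambda-1)x$. So the first coordinate of $x$ vanishes.

If such eigenvectors existed for a sequence $\delta\to0$, a limit would be a unit vector with first coordinate zero and $\lambda(I-L)x=L^Tx$. The rows of this equation force the other coordinates to vanish in turn, which is impossible. $\square$

### From the limit iteration to (SM)

**Proposition 2.8.** (a) *If $K$ has a stable regular cycle, then $x^\star$ is attracting.*

(b) *If, in addition, the dominant subspace of $M$ is one-dimensional, then $x^\star$ is strongly attracting.*

(c) *If $K\ne0$ and $M$ has spectral radius above $1$ for every cycle, then $x^\star$ is repelling.*

*Proof.* The difficulty in (a) is that a very short step can have its direction decided by the remainder in Lemma 2.5. We discard the starts for which this could happen, and estimate their volume.

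*Step 1: a reference start.* Let $\bar u_k$ be the given cycle, with windows $\bar W_k$. Choose $\bar v_0$ and solve (2.5) in both directions. The $T_k$ are invertible, so we can arrange that $\bar t_k\ne0$ for $-n\le k\le N$. In case (b), take a dominant eigenvector, which has this property by regularity. After scaling, $\bar Z=(\bar z_{-n},\dots,\bar z_0)$ lies in $U(0,1)^{n+1}$.

For $W$ near $\bar W_k$, let $\Phi_k(W)$ be the next window prescribed by (2.3), with the new unit vector chosen near $\bar u_{k+1}$. Let $\mathcal N$ consist of the windows near $\bar W_0$ whose Gram matrix is tridiagonal. It is a manifold, since $W\mapsto W^TW$ is a submersion into the symmetric matrices at invertible $W$.

By the periodicity argument following (2.4), each $V\in\mathcal N$ generates a cycle $u_j(V)$, with matrices $T_j(V)$. The smooth map $\Pi=\Phi_{N-1}\circ\dots\circ\Phi_0$ sends a neighbourhood of $\bar W_0$ into $\mathcal N$ and is the identity on $\mathcal N$.

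For $Z$ in a small closed ball $\mathcal B$ about $\bar Z$, the limit iteration gives smooth functions $W_N^0(Z)\in\mathcal N$ and $v_N^0(Z)$. Solving (2.5) backwards provides a smooth local right inverse of

$$Z\mapsto(W_N^0,v_N^0)\in\mathcal N\times\mathbb R^{n+1}.$$

This map is therefore a submersion at $\bar Z$. After shrinking $\mathcal B$, we complete it to a bi-Lipschitz coordinate system $(W_N^0,v_N^0,\psi)$.

Since $\bar t_k\ne0$ for $k\le N$, Lemma 2.5 shows that the true iteration satisfies

$$W_N=W_N^0+O(\varepsilon),\qquad v_N=v_N^0+O(\varepsilon)\quad\text{on }\mathcal B.$$

*Step 2: rates.* Let $\rho^N\in(0,1)$ be the spectral radius of $M$. Choose

$$\sigma_0<\sigma_1<\rho<\sigma_2<1$$

so close to $\rho$ that $\sigma_2^4<\sigma_0^3$ and all nondominant eigenvalues have modulus below $\sigma_0^N$. Put $q=\sigma_2^3/\sigma_0^2$ and $\gamma=\varepsilon^{1/3}$. Then $q\sigma_2<\sigma_0$ and $q<1$.

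Let $P_j(V)$ be the spectral projection of $T_{j+N,j}(V)$ for the eigenvalues of modulus above $\sigma_0^N$. These projections satisfy $P_{j+1}T_j=T_jP_j$. After shrinking $\mathcal N$ and $\mathcal B$, Cauchy's formula gives, for $j\ge i$,

$$T_{j,i}=O(\sigma_2^{j-i}),\qquad T_{j,i}(I-P_i)=O(\sigma_0^{j-i}),\qquad T_{j,i}^{-1}P_j=O(\sigma_1^{i-j}). \tag{2.14}$$

These bounds hold in the $C^1$ norm with respect to $V$.

*Step 3: induction on the surviving starts.* Let $\nu_{k+1}$ be the last vector of $\Phi_k(W_k)$. Let $\hat t_{k+1}$ be the value given by (2.4) with $\nu_{k+1}$ in place of $u_{k+1}$. Define

$$G_N=\mathcal B,\qquad G_{k+1}=\{Z\in G_k:|\hat t_{k+1}|\ge\gamma\sigma_0^k\}.$$

We claim that, for some $C_1$ and all small $\varepsilon$, the method is defined through $z_{k+1}$ on $G_k$, with nonzero steps, and

$$\|u_j-u_j(W_N^0)\|_{G_k}\le\gamma^{1/2},\qquad\|v_j\|_{G_k}\le C_1\sigma_2^j\quad(N\le j\le k). \tag{2.15}$$

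Constants below may depend on $C_1$, but not on $j$, $k$ or $\varepsilon$. The case $k=N$ follows from Step 1. Assume the claim up to $k-1$, and let $N\le j<k$.

Two consecutive applications of Lemma 2.5 give

$$z_{j+2}-z_{j+1}=\hat t_{j+1}\nu_{j+1}+O(\varepsilon\sigma_2^{2j}).$$

On $G_{j+1}$ we have $1/\hat t_{j+1}=O(\gamma^{-2}\sigma_2^j\sigma_0^{-2j})$. Hence

$$z_{j+2}-z_{j+1}=\hat t_{j+1}\big(\nu_{j+1}+O(\gamma q^j)\big),\qquad W_{j+1}=\Phi_j(W_j)+O(\gamma q^j). \tag{2.16}$$

In particular, the new step is nonzero.

Put $V_i=\Pi(W_{iN})$ for $N\le iN\le k$. By (2.16), $W_{(i+1)N}=V_i+O(\gamma q^{iN})$. Applying $\Pi$, which fixes $V_i$, gives $V_{i+1}=V_i+O(\gamma q^{iN})$. Let $V$ be the last of the $V_i$. Summing these errors, we find on $G_k$

$$V=W_N^0+O(\gamma),\qquad u_j=u_j(V)+O(\gamma q^j)\quad(N-n<j\le k). \tag{2.17}$$

This proves the first bound in (2.15). It also gives

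$$v_{j+1}=T_j(V)v_j+r_j,\qquad r_j=O\big(\gamma(q\sigma_2)^j\big)\quad(N\le j<k).$$

Variation of constants and (2.14) yield $\|v_j\|_{G_k}\le(C_2+C\gamma)\sigma_2^j$. The constant $C_2$ comes from $T_{j,N}(V)v_N$, and for small $\varepsilon$ it is independent of $C_1$. Taking $C_1=C_2+1$ closes the induction.

*Step 4: the discarded volume.* On $G_k$, with all matrices evaluated at $V$, put

$$\hat v=v_N+\sum_{j=N}^{k-1}T_{j+1,N}^{-1}P_{j+1}r_j.$$

Since $q\sigma_2<\sigma_0<\sigma_1$, (2.14) gives $\hat v=v_N^0+O(\gamma)$ and

$$v_k-T_{k,N}\hat v=\sum_{j=N}^{k-1}T_{k,j+1}(I-P_{j+1})r_j=O(\gamma\sigma_0^k).$$

Let $\ell_k(V)$ be the last row of $T_{k+1,N}(V)$. Then

$$\hat t_{k+1}=\ell_k(V)\hat v+O(\gamma\sigma_0^k). \tag{2.18}$$

By regularity and continuity, the range of $P_{k+1}(V)$ contains a unit vector whose last coordinate is at least a fixed $c>0$. Its preimage under $T_{k+1,N}$ has norm at most $C\sigma_1^{-k}$. Thus $\|\ell_k(V)\|\ge c'\sigma_1^k$.

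For $Z\in G_k\setminus G_{k+1}$, the bounded vector $\hat v$ therefore lies within $C\gamma(\sigma_0/\sigma_1)^k$ of the hyperplane $\ker\ell_k(V)$. The map $Z\mapsto(V,\hat v,\psi)$ differs from the coordinate system of Step 1 by $O(\gamma)$ in Lipschitz norm. It consequently has a uniformly Lipschitz inverse on the image of $G_k$. Fubini's theorem gives

$$\operatorname{vol}(G_k\setminus G_{k+1})\le C\gamma(\sigma_0/\sigma_1)^k.$$

So (2.15) holds for all $k$ outside a subset of $\mathcal B$ of volume at most $C\varepsilon^{1/3}$. This proves (a).

In case (b), the range of $P_{k+1}$ is a line, and (2.14) gives

$$|\ell_k(V)\hat v|\ge c'\sigma_1^k\|P_N\hat v\|-C\sigma_0^k\|(I-P_N)\hat v\|.$$

If $\mathcal B$ and $\varepsilon$ are small, then $\hat v$ is close to the dominant eigenvector $\bar v_N$, and the right side exceeds $c''\sigma_1^k$. By (2.18), no start is discarded. This proves (b).

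*Step 5: proof of (c).* Fix independent $u_{-n},\dots,u_{-1}$ with nonzero $\kappa_j$, and fix $z_0$. The numbers $u_j^Tz_1=u_j^TK\xi_j$ are triangular affine functions of $t_{-n},\dots,t_{-1}$, with diagonal entries $-\kappa_j/2$. Hence

$$Z\mapsto(u_{-n},\dots,u_0,v_0)$$

is a local diffeomorphism outside a null set.

For almost all $(u_{-n},\dots,u_0)$, the sequence generated by (2.3) has all $W_k$ invertible and all $\kappa_k\ne0$. Indeed, express the normals by cross products. By periodicity, the conditions amount to the nonvanishing of finitely many polynomials. Since $K\ne0$, a generic rotation of any cycle satisfies them.

For such directions, every $T_k$ is invertible. For almost every $v_0$, all $t_k$ are then nonzero and the limit iteration is unbounded. By Lemma 2.5, each $x_k/\varepsilon$ tends to the corresponding limit iterate. Thus almost every $Z$ lies outside $\Omega(\varepsilon,R)$ for all small $\varepsilon$. Dominated convergence gives (c). $\square$

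### Proofs of the main results

*Proof of Theorem 2.2.* Let $l=p-1$, which is odd, and choose distinct $\mu_1,\dots,\mu_l>\mu_0$. In dimension $n-1$, put

$$C_0=\bigoplus_{i=1}^l\begin{pmatrix}0&\mu_i\\\mu_i&0\end{pmatrix}\oplus0,$$

$$b=\alpha(1,-1,\dots,1,-1,0,\dots,0)^T,\qquad y=(y_1,0,\dots,y_l,0,0,\dots,0)^T.$$

Each vector has $l$ pairs of entries followed by $n-1-2l$ zeros. Let $L_0$ be the strictly lower triangular part of $C_0$. Then

$$K_\delta=\begin{pmatrix}-2+2\delta&b^T\\b&C_0\end{pmatrix},\quad w=e_1,\quad g=\begin{pmatrix}-1+\delta\\y\end{pmatrix},\quad L=\begin{pmatrix}0&0\\b-y&L_0\end{pmatrix}$$

is a decomposition (2.7), with $h=\delta$.

First let $\delta=0$, and write $\zeta=1-1/\lambda$. In (2.9), the corner entry is $(\lambda-1)\zeta$, the rest of the first row is $\zeta y^T$, and the rest of the first column is $(\lambda-1)(y-b)+\zeta y$. The remaining block is

$$\lambda(I-L_0)-L_0^T-yb^T-by^T+(3-\zeta)yy^T.$$

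A Schur complement, followed by the rank-one determinant formula, gives

$$\begin{aligned}\chi(\lambda)&=(\lambda-1)^2\det\big(\lambda(I-L_0)-L_0^T+y(y-b)^T\big)\\&=(\lambda-1)^2\lambda^{n-1-l}\prod_{i=1}^l(\lambda-\mu_i^2)\Big(1+\sum_{i=1}^l\frac{y_i^2+\alpha(\mu_i-1)y_i}{\lambda-\mu_i^2}\Big).\end{aligned}$$

For every sufficiently large $\alpha$, we can choose real $y_i$ so that the numerators are the residues of $\lambda^l/\prod(\lambda-\mu_i^2)$. Then

$$\chi(\lambda)=(\lambda-1)^2\lambda^{n-1}. \tag{2.19}$$

Next we locate the eigenvalues of $K_0$. The vectors $(1,1)$ in the blocks give $\mu_1,\dots,\mu_l$, and the zero block gives zeros. On the remaining subspace, $K_0$ has diagonal $(-2,-\mu_1,\dots,-\mu_l)$, and its only other nonzero entries are $\sqrt2\alpha$ in the first row and column. By interlacing, all but one of its eigenvalues there are negative. That one tends to infinity with $\alpha$.

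Moreover, since $l$ is odd,

$$\det(I-K_0)=\prod_{i=1}^l(1-\mu_i^2)\Big(3-2\alpha^2\sum_{i=1}^l\frac1{1+\mu_i}\Big)\to+\infty.$$

Fix $\alpha$ so large that this determinant exceeds $4$ and $K_0$ has exactly $p$ eigenvalues above $\mu_0$.

Now let $\delta\downarrow0$. By (2.19), $n-1$ roots of $\chi$ tend to $0$, so their $s_i$ tend to $1$. For the other two roots, (2.10) shows that $\delta(1+s_1)$ and $\delta(1+s_2)$ tend to the zeros of

$$X^2-2X+\frac4{\det(I-K_0)}.$$

These zeros are distinct and positive. For small $\delta>0$, the numbers $s_1,s_2$ are therefore real, distinct, large and positive. Thus the map (2.8) has spectral radius below $1$ and a one-dimensional dominant subspace.

Fix such a $\delta$. Keep $g$ and $L$, and move the unit vector $w$ slightly so that all $w_i\ne0$. This changes $K$ slightly and produces a cycle (2.6). With this cycle fixed, the stated spectral properties of $K$ and $M$ persist on an open set of matrices $K$. Remove the zero set of the polynomial in Lemma 2.7, and apply Proposition 2.8(b). $\square$

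*Proof of Theorem 2.3.* Choose a countable dense set of cycles, and let $\mathcal E$ be the union of the zero sets given by Lemma 2.7. Stability is an open condition on the cycle. By Proposition 2.8(a), it therefore suffices in (ii) and (iii) to find one stable cycle.

(i) Suppose that $a\ne0$ and that some cycle has all $|\lambda_i|\le1$. Then $a=\prod(1-\lambda_i)>0$ and $\operatorname{Re}s_i\ge0$. The nonreal $s_i$ occur in conjugate pairs, so all elementary symmetric functions of the $s_i$ are nonnegative. By (2.10),

$$1\le\Lambda\le2^{n+1}/a.$$

Under the hypothesis of (i), every cycle thus has spectral radius above $1$. Also $K\ne0$, since $K=0$ gives $a=1$ and $\Lambda=n+2$. Proposition 2.8(c) applies.

(ii) First suppose that $\omega=\frac12\operatorname{tr}K$ lies in $(-1,1]$. Choose a unit eigenvector $w$ of $K$ whose eigenvalue $\kappa$ has the sign of $\omega$. If $\omega=0$, any eigenvector will do. Put $g=\omega w$.

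The matrix $K-2\omega ww^T$ has trace zero. It therefore has zero diagonal in some orthonormal basis: choose a unit zero of its quadratic form, and continue on the orthogonal complement. This gives a decomposition (2.7).

Suppose that $Q(\lambda)y=0$ with $y\ne0$ and $|\lambda|\ge1$. Then $\lambda\ne1$, since $a>0$. Take twice the real part of $y^*Q(\lambda)y/(\lambda-1)$ and use (2.13). With $\theta=1-\operatorname{Re}\lambda^{-1}\in[0,2]$, this gives

$$\frac{|\lambda|^2-1}{|\lambda-1|^2}\,y^*E^THEy+y^*(S-\theta\kappa gg^T)y=0.$$

The first term is nonnegative. The matrix $S-\theta\kappa gg^T$ is the identity on $w^\perp$, and it multiplies $w$ by

$$1-\omega^2+\omega\kappa\big(2+(2-\theta)\omega\big)>0.$$

This is a contradiction, so all roots of $\chi$ lie in the open unit disc.

If some $w_i$ vanish, then $g_i=K_{ii}=0$ for those indices. Replace $w$ by a nearby unit vector with nonzero coordinates. The new values $g_i=K_{ii}/(2w_i)$ and the new $L$ are close to the old ones. We obtain a stable cycle for the same $K$.

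Now suppose that $0<K<I$. Maximize $\prod_{k=0}^{N-1}|c_k|/\kappa_k$ over the compact set of $N$-periodic sequences of unit vectors that satisfy the orthogonality relations of a cycle. The maximum is positive, so it is attained at a cycle.

The objective is unchanged when any $u_k$ is rescaled. The orthogonality constraints have independent gradients, because $u_{k+2},\dots,u_{k+n}$ are independent. Lagrange's rule gives a symmetric matrix $\Gamma$, indexed modulo $N$, with

$$\Gamma_{kk}=0,\qquad\Gamma_{k,k+1}=1/c_k,\qquad\frac2{\kappa_k}Ku_k=\sum_j\Gamma_{kj}u_j. \tag{2.20}$$

For a solution of (2.4), put $y_k=u_k^TK\xi_k$. By (2.2), $u_j^T\xi_k=y_j$ for $k-n\le j\le k-2$, while

$$u_{k-1}^T\xi_k=y_{k-1}-\tfrac12c_{k-1}t_k,\qquad u_{k+1}^T\xi_k=y_{k-n-1}+\tfrac12c_kt_k.$$

When we multiply (2.20) by $\xi_k^T$, the terms in $t_k$ cancel:

$$\frac2{\kappa_k}y_k=\sum_{j=k-n-1}^{k-1}\Gamma_{kj}y_j.$$

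This is the Gauss–Seidel iteration for the symmetric matrix $D_0-\Gamma$, where $D_0=\operatorname{diag}(2/\kappa_k)$. The map $v_k\mapsto(y_{k-n},\dots,y_k)$ is invertible, since $\kappa_k\ne0$. A sweep ignores the oldest of its $N$ inputs, so its characteristic polynomial is $\lambda\chi(\lambda)$. Evaluation at $1$ gives

$$\det(I-D_0^{-1}\Gamma)=h^2\det H.$$

By (2.20), $I-D_0^{-1}\Gamma$ maps $(u_k^Tx)_k$ to $(u_k^THx)_k$. Thus $n$ of its eigenvalues are those of $H$. The other two have sum $N-\operatorname{tr}H=2h$ and product $h^2$, so both equal $h>0$. Hence $D_0-\Gamma$ is positive definite. The Gauss–Seidel iteration converges for every symmetric positive definite matrix, so the cycle is stable.

(iii) Put $\Delta=\chi(0)$ and

$$P(s)=(s+1)^3\chi\Big(\frac{s-1}{s+1}\Big)=a\prod_{i=1}^3(s-s_i)=as^3-a_2s^2+a_1s-a_0.$$

By (2.10), $a_2=a(\Lambda-1)>0$. From $P(-1)=-8$ and $P(1)=8\Delta$ we get

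$$a_1=4+4\Delta-a,\qquad a_0=4-4\Delta-a_2.$$

By the Routh–Hurwitz criterion, the cycle is stable if $a_0>0$ and $a_1a_2>aa_0$. As $4\Delta\uparrow4-a_2$, we have $a_0\downarrow0$ and $a_1\to8-a\Lambda>0$. It remains to realize a value of $4\Delta$ slightly below $4-a_2$.

Note that $K\ne0$, since $0\in\mathcal E$. Let $\omega=\frac12\operatorname{tr}K$ and $\delta=\det K$, so that $\delta\le\omega^2$. Direct calculation gives $a_2=(1-\omega^2)(3+\delta)$. Hence

$$4-a_2-\omega^2\delta=1+3\omega^2-\delta>0.$$

Let $u_0,u_1$ make angles $\theta/2,\theta'/2$ with an eigenvector of $K$, and let $u_2,u_3$ be their rotations through $\pi/2$. Then $\kappa_0\kappa_2=\delta\cos^2\theta+\omega^2\sin^2\theta$, and similarly for $\kappa_1\kappa_3$. By (2.5),

$$4\Delta=\frac{\kappa_0\kappa_1\kappa_2\kappa_3}{\sin^2(\theta'-\theta)}=\omega^2\delta+\Big(\frac{\delta\cos\theta\cos\theta'+\omega^2\sin\theta\sin\theta'}{\sin(\theta'-\theta)}\Big)^2.$$

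Fix $\theta$ with $\kappa_0\kappa_2\ne0$. The fraction in parentheses is $\kappa_0\kappa_2\cot(\theta'-\theta)$ plus a constant, so it takes every real value. Thus $4\Delta$ takes every value above $\omega^2\delta$, as required. $\square$

*Proof of Corollary 2.4.* In (a), we have $a>0$, and $\Lambda\to-\infty$ as $K\to K_0$ with $h<0$.

For (b), $\|K\|<2/n$ implies $K<I$ and $|\operatorname{tr}K|<2$. Sharpness follows from (a) with $K_0=-(2/n)I$.

For (c), odd index and $h\ne0$ give $a<0$. At a nondegenerate maximizer, $\operatorname{tr}H^{-1}<0$ and $h>2$, so $\Lambda<1$. $\square$

**Remark 2.9.** For $n=2$, parts (i) and (iii) of Theorem 2.3 leave only a null set of matrices undecided. For $n\ge3$ the classification is incomplete. For instance, (ii) does not cover indefinite $K<I$ with trace above $2$.

**Remark 2.10.** The results are local. Iterates that leave $U(x^\star,R\varepsilon)$ might return later. The step shortening and point replacement safeguards of DUD are not part of (SM), and we make no claim about runs in which they act.

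## 3. Numerical examples

Both examples use

$$F(x)=\begin{pmatrix}x\\1-\frac12x^TKx\end{pmatrix},\qquad x^\star=0, \tag{3.1}$$

for which (1.4) returns the given matrix $K$.

**Example 3.1.** Let $n=3$ and

$$K=\begin{pmatrix}-1&3&-3\\3&0&2\\-3&2&0\end{pmatrix}.$$

The eigenvalues of $K$ are $2$ and $(-3\pm\sqrt{73})/2$, so the origin is a nondegenerate saddle point of index two. We show that it is strongly attracting.

Take the decomposition (2.7) with $w=e_1$ and $g=(-\frac12,2,0)^T$. Then

$$Q(\lambda)=\begin{pmatrix}\lambda-\frac58+\frac1{8\lambda}&1-\frac1{2\lambda}&\frac32\\[2pt]2-\lambda-\frac1{2\lambda}&\lambda-6+\frac2\lambda&4\\[2pt]3\lambda-\frac32&6-2\lambda&\lambda\end{pmatrix},\qquad\chi(\lambda)=\frac\lambda8(8\lambda^3+7\lambda^2+5\lambda+4).$$

The cubic has one real root $\lambda_1\approx-0.8398$ and two complex roots of modulus about $0.772$. The kernel of $Q(\lambda_1)$ is spanned by $y\approx(1,0.574,0.465)^T$.

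The dominant eigenvector of (2.8) has $x=Ey$, $d=(\lambda_1-1)y$ and $t=g^Td/\lambda_1$. By (2.11),

$$t\approx1.42,\qquad\tau_1\approx-2.26,\qquad\tau_2=\tau_3=\tau_4\approx-0.42. \tag{3.2}$$

This decomposition is a limit of decompositions of the same $K$ that come from cycles. Indeed, $K_{12}$ and $K_{13}$ are nonzero, so small rotations of the basis realize every nearby diagonal with sum $-1$. We may therefore prescribe a unit vector $w'$ near $w$ with nonzero coordinates, and $g'$ near $g$ with $g'^Tw'=-\frac12$. A further small rotation of the resulting cycle makes all $\kappa_k$ nonzero.

The five numbers in (3.2) remain nonzero, so the cycle is regular. It is also stable, with a one-dimensional dominant subspace. By Proposition 2.8(b), (SM) converges to this saddle point from an open set of starts at every sufficiently small scale.

**Example 3.2.** Let $n=10$ and $K=-0.22\,I$. The origin is the global minimizer, and Gauss–Newton converges locally with factor $0.22$. The residual condition of [1] reads $0.44<1$, so the three-point method also converges locally. However,

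$$a>0,\qquad\Lambda=\frac{10}{1.22}-20<1,$$

so the origin is repelling for (SM).

If instead $K$ has five eigenvalues near $0.9$ and five near $-0.9$, then its norm is about four times as large, but its trace is near zero. By Theorem 2.3(ii), the origin is attracting for almost every such $K$.

## References

[1] I. K. Argyros and H. Ren, *Local convergence of a three-point method for solving least problems*, Nonlinear Funct. Anal. Appl. **17** (2012), 131–141.

[2] C. Cartis and L. Roberts, *A derivative-free Gauss–Newton method*, Math. Program. Comput. **11** (2019), 631–674.

[3] G. Fasano, J. L. Morales and J. Nocedal, *On the geometry phase in model-based algorithms for derivative-free optimization*, Optim. Methods Softw. **24** (2009), 145–154.

[4] W. B. Gragg and G. W. Stewart, *A stable variant of the secant method for solving nonlinear equations*, SIAM J. Numer. Anal. **13** (1976), 889–903.

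[5] H.-C. Im Hof, *Napier cycles and hyperbolic Coxeter groups*, Bull. Soc. Math. Belg. Sér. A **42** (1990), 523–545.

[6] S. Kanda and J. Koizumi, *On iterated circumcenter sequences*, arXiv:2407.19767 (2024).

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. **176** (2019), 311–337.

[8] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM J. Optim. **9** (1998), 148–158.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] M. L. Ralston and R. I. Jennrich, *Dud, a derivative-free algorithm for nonlinear least squares*, Technometrics **20** (1978), 7–14.

[11] H. Ramsin and P.-Å. Wedin, *A comparison of some algorithms for the nonlinear least squares problem*, BIT **17** (1977), 72–90.

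[12] K. Scheinberg and Ph. L. Toint, *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization*, SIAM J. Optim. **20** (2010), 3512–3532.

[13] S. M. Shakhno and O. P. Gnatyshyn, *On an iterative algorithm of order 1.839... for solving the nonlinear least squares problems*, Appl. Math. Comput. **161** (2005), 253–264.

[14] P. Wolfe, *The secant method for simultaneous nonlinear equations*, Comm. ACM **2** (12) (1959), 12–13.

[15] H. Zhang, A. R. Conn and K. Scheinberg, *A derivative-free algorithm for least-squares minimization*, SIAM J. Optim. **20** (2010), 3555–3576.
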